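# WORST-CASE RATES FOR THE EMPIRICAL CHARACTERISTIC FUNCTION OF A CONTAMINATED LINEAR PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a contaminated linear process with geometrically decaying coefficients, Hesse (1995) bounded the uniform error of the empirical characteristic function on $|t|\le n^\theta$ by $O(n^{-1/2}\log n)$ almost surely. We study how far the factor $\log n$ can be reduced, assuming geometric decay and a moment of some positive order. It becomes $(\log n)^{3/4}$ if the marginal characteristic function decays polynomially, $(\log n\log\log n)^{1/2}$ if the innovations satisfy Cramér's condition, and $(\log n)^{1/2}$ if both hold. When the error characteristic function is bounded away from zero, examples show that each of the four factors is best possible in its class, up to a factor $(\log\log n)^{1/2}$ in the case of the exponent $3/4$. Under Hesse's own hypotheses every fixed process has the iid rate, but the worst case over the class, for suitable values of its constants, has logarithmic exponent exactly $3/4$. Finally, uniform consistency on $|t|\le\omega_n$ holds for all uncontaminated processes with geometric decay and a positive moment if and only if $\log\omega_n=o(n^{1/2})$.

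*Key words and phrases:* Empirical characteristic function, linear process, partial contamination, lower bounds, chaining.

## 1. Introduction

Let $\varepsilon(j)$, $j\in\mathbb Z$, be iid, and consider observations

$$Y(j)=X(j)+Z(j),\qquad X(j)=\sum_{k=0}^\infty\rho_k\varepsilon(j-k),\qquad j=1,\dots,n.\tag{1.1}$$

The coefficients decay geometrically, and the errors $Z(j)$ are iid and independent of the innovations. In the partial contamination model of Hesse (1995), $Z(j)$ is zero with probability $p$ and is otherwise drawn from a known density. Write $\Psi_Y$ and $\hat\Psi_Y$ for the characteristic function of $Y(1)$ and its empirical version, and similarly for other variables. Fourier deconvolution estimators use $\hat\Psi_Y$ on an interval that grows with $n$. This leads to the quantity

$$\Delta_n=\sup_{|t|\le n^\theta}|\hat\Psi_Y(t)-\Psi_Y(t)|,\qquad\theta>0.$$

For iid data with a power tail, Csörgő (1985) obtained $\Delta_n=O((\log n/n)^{1/2})$ a.s. Neumann and Reiß (2009) and Kato and Sasaki (2018) give related bounds in mean. Csörgő and Totik (1983) proved that uniform consistency on $|t|\le\omega_n$ holds for all iid sequences exactly when $\log\omega_n=o(n)$.

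Under geometric strong mixing the iid rate follows from the Bernstein inequality of Merlevède *et al.* (2009). Linear processes need not be mixing, however (Andrews (1984)). Comte *et al.* (2008) treat deconvolution for non-mixing inputs by means of covariance bounds that grow with the frequency. The work closest to ours is Hesse (1990) and Theorem 2.2 of Hesse (1995). That theorem gives $\Delta_n=O(n^{-1/2}\log n)$ a.s. for $p=0$, absolutely continuous innovations, a twice differentiable marginal density and a tail condition. Its proof splits the sample into about $\log n$ nearly iid subsamples. We know of no earlier lower bound that decides whether the resulting loss is real.

The answer depends on two separate kinds of smoothness. The table gives our almost sure bounds for $n^{1/2}\Delta_n$.

| | arbitrary marginal law | $\Psi_X$ decays polynomially |
|---|---|---|
| arbitrary innovations | $\log n$ | $(\log n)^{3/4}$ |
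| Cramér's condition | $(\log n\log\log n)^{1/2}$ | $(\log n)^{1/2}$ |

If $\Psi_Z$ is bounded away from zero, we show that no entry can be reduced, except possibly $(\log n)^{3/4}$ by at most a factor $(\log\log n)^{1/2}$. Thus neither a smooth marginal density nor a bounded, positive, continuous innovation density is enough for the iid rate, although the two together are. The exponent $3/4$ is also the exact worst-case exponent under the hypotheses of Hesse's theorem, for suitable constants (Theorem 3.2). With arbitrary innovations, the Csörgő–Totik range shrinks to $\log\omega_n=o(n^{1/2})$ (Theorem 3.3).

The examples use specially designed coefficients. At selected frequencies the leading terms of $tX(j)$ cancel modulo $2\pi$, wholly or in part, as in the Bernoulli convolutions of Erdős (1939). What remains is a slowly moving sum of about $\log t$ innovations. Its memory can be as long as $\log t$. A smooth marginal law limits the resulting inflation of the variance to $(\log t)^{1/2}$, and this produces the exponent $3/4$.

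Throughout, $c$ and $C$ are positive constants whose values may vary, and $\phi=\Psi_\varepsilon$. We write $\Delta_n^X$ for $\Delta_n$ with $X$ in place of $Y$.

## 2. Convergence

We use the following conditions.

**G:** In (1.1), $E|\varepsilon(1)|^\alpha\le M$, $E|Z(1)|^\alpha\le M$ and $|\rho_k|\le M\rho^k$, for some $\alpha\in(0,1]$, $\rho\in(0,1)$ and $M<\infty$.

**S:** $|\Psi_X(t)|\le M|t|^{-\beta}$ for some $\beta>0$ and all $t\ne0$.

**K:** (Cramér's condition) $\limsup_{|t|\to\infty}|\phi(t)|<1$.

Absolutely continuous innovations satisfy K. Under G, a Lipschitz density $g$ of $X(1)$ gives S with $\beta=\alpha/2$. To see this, use $2|\Psi_X(t)|\le\int|g(x+\pi/t)-g(x)|\,dx$ and split the integral at $|x|=|t|^{1/2}$. Hence the hypotheses of Theorem 2.2 of Hesse (1995) imply all three conditions.

**THEOREM 2.1.** *Assume* G *and let $\theta>0$. Then $n^{1/2}\Delta_n=O(r_n)$ a.s., where*

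(a) $r_n=\log n$ *in general;*

(b) $r_n=(\log n)^{3/4}$ *under* S;

(c) $r_n=(\log n\log\log n)^{1/2}$ *under* K;

(d) $r_n=(\log n)^{1/2}$ *under* S *and* K.

*In* (a) *and* (b) *we also have $P(n^{1/2}\Delta_n>Cr_n)\le Cn^{-3}$, with $C$ depending only on $\theta$ and the constants in the conditions.*

Part (a) is essentially Hesse's bound and is included for comparison.

PROOF. We use Lemmas 2.1–2.4 below. As in Hesse (1995), put $\tilde X(j)=\sum_{k<m}\rho_k\varepsilon(j-k)$ with $m=\lceil C_0\log n\rceil$. Let $\mathcal T=n^{-C_1}\mathbb Z\cap[-n^\theta,n^\theta]$ and

$$S_\nu(t)=\sum_{j=1}^\nu\big(e^{it\tilde X(j)}-Ee^{it\tilde X(j)}\big),\qquad S_\nu^*=\max_{t\in\mathcal T}|S_\nu(t)|.$$

Take $C_0$ and $C_1$ large. By Markov's inequality, outside an event of probability $O(n^{-3})$,

$$|X(j)|+|Z(j)|\le n^{4/\alpha},\qquad |X(j)-\tilde X(j)|\le n^{-\theta-1}\qquad(1\le j\le n).$$

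The characteristic functions involved are $\alpha$-Hölder, and $E|X(1)-\tilde X(1)|^\alpha\le C\rho^{\alpha m}$. So truncation and passage to the grid change the true and empirical characteristic functions by $O(1/n)$. Apply Hoeffding's inequality on the grid, conditionally on the innovations. With probability $1-O(n^{-3})$ we obtain

$$\sup_{|t|\le n^\theta}\big|\hat\Psi_Y-\Psi_Y-\Psi_Z(\hat\Psi_X-\Psi_X)\big|\le C(\log n/n)^{1/2},\tag{2.1}$$

$$\nu\Delta_\nu^X\le S_\nu^*+C\qquad(\nu\le n).\tag{2.2}$$

By Lemma 2.2, $E|S_\nu(t)|^2\le\nu V$ on $\mathcal T$, where $V=C\log n$ in general and $V=C(\log n)^{1/2}$ under S. Inequality (2.5) of Lemma 2.1, with $x=\log|\mathcal T|+3\log n$, gives $S_n^*\le C(nV\log n)^{1/2}$ with probability $1-O(n^{-3})$. This proves (a) and (b).

Now assume K and let $n/2\le\nu\le2n$. Fix one of the at most $m^C$ cells of Lemma 2.4, with its pseudometric $\sigma$ and maps $\pi_r$. Let $I$ and $J$ be the least integers with $2^I\ge C_2\log\log n$ and $2^{2^J}\ge|\mathcal T|$. Redefine $\pi_J$ to be the identity. Then

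$$S_\nu(t)=S_\nu(\pi_It)+\sum_{I<r\le J}\{S_\nu(\pi_rt)-S_\nu(\pi_{r-1}t)\}.$$

At most $2^{2^{r+1}}$ different terms occur at level $r$. Apply (2.5) to each with $x=2^{r+2}$. Outside an event of probability $C\exp(-2^I)$, all $t$ in the cell satisfy

$$n^{-1/2}|S_\nu(t)|\le C(V2^I)^{1/2}+C\sum_{I<r\le J}2^{r/2}\{1+\sigma(\pi_rt,\pi_{r-1}t)\}.$$

By (2.10) the last sum is $O((\log n)^{1/2})$. For large $C_2$, a union bound over the cells gives

$$P(S_\nu^*>b_n)\le(\log n)^{-2},\qquad b_n=C\{n(V\log\log n+\log n)\}^{1/2}.\tag{2.3}$$

We finish with Ottaviani's argument. Consider the event that $\nu\le n$ is the first index with $S^*_\nu>2b_n+2m$. It is independent of $S_{2n}-S_{\nu+m}$. By (2.3) and stationarity, the latter is bounded by $b_n$ on $\mathcal T$ with probability at least $1/2$. If both events occur, then $S_{2n}^*>b_n$. Hence

$$P\Big(\max_{\nu\le n}S_\nu^*>2b_n+2m\Big)\le2(\log n)^{-2}.$$

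This is summable over the powers of two. Together with (2.1), (2.2) and the Borel–Cantelli lemma, it proves (c) and (d). ∎

It remains to prove the four lemmas.

**LEMMA 2.1.** *Let $S$ be a sum of $\nu$ centred, real, $m$-dependent variables bounded by $A$, where $m\ge1$. If $|\lambda|Am\le c$, then*

$$\big|\log Ee^{\lambda S}-\tfrac12\lambda^2\operatorname{var}S\big|\le C\nu m^2A^3|\lambda|^3,\tag{2.4}$$

*with absolute constants. Suppose next that $\nu\le2n$, $m=O(\log n)$, $A=O(1)$ and $E|S|^2\le nv$ with $v\ge1$, complex summands being allowed. Then for large $n$*

$$P\big(|S|>2(nvx)^{1/2}\big)\le6e^{-x},\qquad 1\le x\le(\log n)^2.\tag{2.5}$$

PROOF. We use the following result of Féray *et al.* (2016, Chapter 9). If $\nu$ variables bounded by $A$ have a dependency graph of maximal degree $D$, the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}\nu(D+1)^{r-1}A^r$ in modulus. Here $D\le2m$. Summing the cumulant series over $r\ge3$, with $r^r\le e^rr!$, gives (2.4).

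For (2.5), apply Chernoff's bound with $\lambda=(2x/(nv))^{1/2}$ to $\pm\operatorname{Re}S$ and $\pm\operatorname{Im}S$. The right side of (2.4) is then $o(1)$. ∎

For a finitely supported real sequence $u=(u_k)_{k\in\mathbb Z}$, write $u^l_k=u_{k+l}$ and $\Phi(u)=\prod_k\phi(u_k)$. Then

$$E\exp\Big(i\sum_ku_k\varepsilon(-k)-i\sum_kv_k\varepsilon(l-k)\Big)=\Phi(u-v^l).$$

Also, if $D(j)$ is stationary and its terms are independent at lags $m$ or more, then

$$\operatorname{var}\sum_{j=1}^\nu D(j)\le\nu\sum_{|l|<m}|ED(0)\overline{D(l)}|\le2m\nu E|D(0)|^2.\tag{2.6}$$

**LEMMA 2.2.** *Under* G, *$E|S_\nu(t)|^2\le C\nu\log(2+|t|)$ for $|t|\le n^\theta$. Under* G *and* S, *the logarithm may be replaced by its square root.*

PROOF. If S is not assumed, put $\beta=1$. Choose $m_t=\lceil C\log(2+|t|)\rceil$ so that

$$E|e^{it\rho_k\varepsilon(1)}-1|\le2M|t\rho_k|^\alpha\le C\rho^{\alpha k/2}(2+|t|)^{-\beta}\qquad(k\ge m_t).\tag{2.7}$$

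We may assume $m_t\le m$. By (2.6), including the $k$th coefficient changes $\nu^{-1/2}S_\nu(t)$ by at most $Ck^{1/2}\rho^{\alpha k/4}$ in $L^2$. These bounds are summable, so it suffices to treat the process truncated at $m_t$. The first claim now follows from (2.6).

Let $u_k=t\rho_k$ for $0\le k<m_t$, and $u_k=0$ otherwise. Under S, (2.7) gives $|\Phi(u)|\le C|t|^{-\beta}\le e^{-bm_t}$ for some $b>0$ and all $|t|\ge C$. Apply (2.6) and Lemma 2.3. For $|t|<C$ the first claim suffices. ∎

**LEMMA 2.3.** *Let $\phi$ be any characteristic function, let $u$ be supported in $[0,m)$, and suppose $|\Phi(u)|\le e^{-bm}$ with $0<b\le1$. Then, with an absolute constant,*

$$\sum_{|l|<m}|\Phi(u-u^l)|\le C(m/b)^{1/2}.$$

PROOF. Put $\delta(y)=(1-|\phi(y)|^2)^{1/2}$. Since $\delta(y)=2^{-1/2}\|e^{iy(\varepsilon(1)-\varepsilon(2))}-1\|_2$, we have $|\delta(y)-\delta(z)|\le\delta(y-z)$. Since $\delta(y)$ is also the standard deviation of $e^{iy\varepsilon(1)}$,

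$$|\phi(y+z)-\phi(y)\phi(z)|\le\delta(z).\tag{2.8}$$

Write $\delta_k=\delta(u_k)$. By symmetry we need only sum over $l\ge1$. For an integer $x\ge1$ let

$$A_x=\{1\le l<m:\ e^{-x}<|\Phi(u-u^l)|\le e^{1-x}\}.$$

Suppose $A_x$ is nonempty, let $L=\max A_x$, and let $\Sigma_x$ be its contribution to the sum. Clearly $\Sigma_x\le Le^{1-x}$.

From $|\phi|^2\le e^{-\delta^2}$ we get $\sum_k(\delta_k-\delta_{k+L})^2\le2x$. Each nonzero $\delta_k$ is a telescoping sum of at most $2m/L$ of these differences, all from its own residue class modulo $L$. By the Cauchy–Schwarz inequality, every interval $I$ of $L$ integers therefore satisfies

$$\sum_{k\in I}\delta_k^2\le4xm/L.\tag{2.9}$$

Suppose first that $|\phi(u_k)|\ge e^{-x}/2$ for all $k$. Then $-\log|\phi(u_k)|\le3x\delta_k^2$. Covering $[0,m)$ by at most $2m/L$ intervals gives $bm\le24x^2m^2/L^2$. Hence $\Sigma_x\le5xe^{1-x}(m/b)^{1/2}$.

Otherwise fix $k$ with $|\phi(u_k)|<e^{-x}/2$. For $l\in A_x$, the product $|\Phi(u-u^l)|$ contains the two factors $|\phi(u_k-u_{k\pm l})|$. Both exceed $2|\phi(u_k)|$, so by (2.8) they are at most $2\delta_{k\pm l}$. By (2.9),

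$$\Sigma_x\le4\sum_{l=1}^L\delta_{k+l}\delta_{k-l}\le16xm/L.$$

The geometric mean of this bound and $Le^{1-x}$ is $4(xe^{1-x}m)^{1/2}$. In both cases the bounds are summable over $x$. ∎

**LEMMA 2.4.** *Under* G *and* K, *$\mathcal T$ can be split into at most $m^C$ cells with the following property. Each cell carries a pseudometric $\sigma$ and maps $\pi_r$, $r\ge0$, into itself, where $\pi_r$ takes at most $2^{2^r}$ values, such that for all $t,t'$ in the cell*

$$E|S_\nu(t)-S_\nu(t')|^2\le C\nu\{1+\sigma(t,t')^2\},\qquad\sum_r2^{r/2}\sigma(t,\pi_rt)\le Cm^{1/2}.\tag{2.10}$$

PROOF. Condition K implies $a:=\sup_{|y|\ge1}|\phi(y)|<1$.

*The cells.* For each $t$ choose $h\in\{1,\dots,m+1\}$ such that no $|t\rho_k|$, $k<m$, lies in $(h,h+1]$. Put $\Lambda=\{0\le k<m:|t\rho_k|>h\}$. At most $m+1$ sets $\Lambda$ occur. Let $\kappa$ be the largest $|\rho_k|$ with $k<m$ outside $\Lambda$, or zero if there is none. Then $|t|\kappa\le m+1$. A cell is obtained by fixing $h$, $\Lambda$ and $\lfloor t\kappa m^{2/\alpha}\rfloor$.

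Fix $t_0$ in the cell. Let $w_k=t_0\rho_k$ on $[0,m)\setminus\Lambda$ and $w_k=0$ elsewhere. Let $u(t)$ equal $t\rho_k$ on $\Lambda$ and $w_k$ elsewhere. Replacing $(t\rho_k)_{k<m}$ by $u(t)$ moves each entry by at most $m^{-2/\alpha}$. So it changes $e^{it\tilde X(j)}$ by a variable with second moment $O(1/m)$. By (2.6), it changes $\nu^{-1/2}S_\nu(t)$ by $O(1)$ in $L^2$. It is thus enough to bound $\sum_{|l|<m}|ED(0)\overline{D(l)}|$ for

$$D(j)=\exp\Big(i\sum_ku_k(t)\varepsilon(j-k)\Big)-\exp\Big(i\sum_ku_k(t')\varepsilon(j-k)\Big).$$

If $\Lambda$ is empty, then $D=0$ and we take $\sigma=0$. Assume $s=|\Lambda|\ge1$.

*Lags in $\Lambda-\Lambda$.* Put $N(l)=|\Lambda\setminus(\Lambda-l)|$. Entries on $\Lambda$ and off $\Lambda$ differ by at least one, so $|ED(0)\overline{D(l)}|\le4a^{N(l)}$. We count lags by a sumset argument in the manner of Halász (1977).

The function $N$ is subadditive, vanishes only at zero, and satisfies $\sum_l(s-N(l))=s^2$. Hence $\{N\le s/2\}$ has at most $2s$ elements. For $1\le r\le s/2$, this set contains the $\lfloor s/(2r)\rfloor$-fold sumset of $B_r=\{N\le r\}$. That sumset has at least $\lfloor s/(2r)\rfloor(|B_r|-1)$ elements, so $|B_r|\le8r+1$. Consequently

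$$\sum_{l\in\Lambda-\Lambda}a^{N(l)}\le\sum_{r\ge0}(8r+1)a^r+s^2a^{s/2}\le C.$$

*The other lags.* Work in $L^2$ of the law of $s$ independent innovations $(y_k)_{k\in\Lambda}$. Define unit vectors

$$\chi_t=\exp\Big(i\sum_{k\in\Lambda}t\rho_ky_k\Big),\qquad\psi_l=\exp\Big(i\sum_{k\in\Lambda}w_{k+l}y_k\Big).$$

If $l\notin\Lambda-\Lambda$, the index sets $-\Lambda$ and $l-\Lambda$ are disjoint. Integrating separately over these two groups of innovations and over the remaining ones gives

$$|ED(0)\overline{D(l)}|\le|\langle\chi_t-\chi_{t'},\psi_l\rangle|\,|\langle\chi_t-\chi_{t'},\psi_{-l}\rangle|.$$

The first part of (2.10) follows with $\sigma(t,t')^2=\sum_{|l|<m}|\langle\chi_t-\chi_{t'},\psi_l\rangle|^2$.

*The maps.* Let the $\gamma_l$ have independent standard normal real and imaginary parts. The Gaussian process $\Gamma(t)=\operatorname{Re}\langle\chi_t,\sum_{|l|<m}\gamma_l\psi_l\rangle$ has canonical pseudometric $\sigma$, and

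$$E\max_t\Gamma(t)\le E\Big\|\sum_{|l|<m}\gamma_l\psi_l\Big\|\le2m^{1/2}.$$

The majorizing measure theorem (Talagrand (2014), Theorem 2.4.1) supplies maps $\pi_r$ with at most $2^{2^r}$ values and $\sup_t\sum_r2^{r/2}\sigma(t,\pi_rt)\le CE\max_t\Gamma(t)$. ∎

*Remark 1.* Suppose $|\Psi_Z(t)|^2\log(2+|t|)$ is bounded, as it is when every observation carries a normal error. Then Lemma 2.2 and (2.5), applied to $\Psi_Z(t)S_n(t)$, give the iid rate under G alone. Such errors hide the effects constructed below. A positive fraction of clean observations makes them visible again.

## 3. Sharpness

The lower bounds use one further condition.

**P:** $\inf_t|\Psi_Z(t)|>0$, and $Z(1)$ has a moment of some positive order.

Given the moment, this holds if $p>1/2$, and in particular without contamination. It holds for every $p>0$ if the contaminating law has a nonnegative characteristic function.

**THEOREM 3.1.** *Assume* P. *In each case below there is a process satisfying* G *for which the assertion holds a.s., for every $\theta>0$.*

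(a) *The innovations are bounded, and $\limsup n^{1/2}\Delta_n/\log n>0$.*

(b) *The innovations are bounded, $|\Psi_X(t)|\le C|t|^{-4}$, so that the marginal density has two bounded continuous derivatives, and*

$$\limsup_{n\to\infty}\frac{n^{1/2}(\log\log n)^{1/2}}{(\log n)^{3/4}}\,\Delta_n>0.$$

(c) *Let positive numbers $\eta_n\to0$ be given. The innovation density is continuous and lies between $1/3$ and $3/2$ times the standard normal density, and*

$$\limsup_{n\to\infty}\frac{n^{1/2}\Delta_n}{\eta_n(\log n\log\log n)^{1/2}}=\infty.$$

(d) *The $X(j)$ are iid normal, and $\limsup(n/\log n)^{1/2}\Delta_n>0$.*

PROOF. In (a)–(c) we bound $\Delta_n^X$ below by a quantity of larger order than $(\log n/n)^{1/2}$. By (2.1) and P the bound transfers to $\Delta_n$. Events whose probabilities tend to one occur infinitely often a.s., so bounds in probability along a sequence suffice. Lemma 3.1 below shows that the maximum of $N$ nearly uncorrelated standardized sums is at least $\frac13(\log N)^{1/2}$ with probability tending to one.

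The constructions proceed in stages $s=1,2,\dots$, with a large first parameter $m_1$. We omit the index of the current stage, so that $m$ now means $m_s$.

(a) Fix an integer $B\ge1$; here $B=1$ will do. Let $m_{s+1}\ge m_s^2$, $Q_s=2^{m_s}$ and $\ell_s=Bm_s$. Put $\rho_0=1$, put $\rho_k=Q_s^{-2}$ for $\ell_s\le k<2\ell_s$, and let all other coefficients vanish. Then $|\rho_k|\le2^{-k/B}$.

Let $\varepsilon=\sum_s\zeta_s/Q_s^2$ with independent $\zeta_s$. With probability $1/\ell_s$ the variable $\zeta_s$ is drawn uniformly from $\{0,\dots,Q_s-1\}$, and otherwise it is zero.

Take $t=2\pi aQ^3$ with an integer $1\le a<Q$, and expand $tX(j)$ into products of a coefficient and a term of the innovation. Products involving a later stage sum to $O(2^{4m-m^2})$. All others lie in $2\pi\mathbb Z$, unless both factors belong to the current stage. Therefore, modulo $2\pi$,

$$tX(j)\equiv2\pi a\Theta(j)/Q+O(2^{4m-m^2}),\qquad\Theta(j)=\sum_{k=\ell}^{2\ell-1}\zeta(j-k).\tag{3.1}$$

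For integers $a$, $\chi(a)=Ee^{2\pi ia\zeta/Q}$ equals $1$ if $Q$ divides $a$, and $1-1/\ell$ otherwise. So the variables $\sin(2\pi a\Theta(j)/Q)$, $1\le a<Q/2$, are centred. Their covariance at indices $a,a'$ and lag $|l|\le\ell$ is

$$\tfrac12(1-1/\ell)^{2|l|}\{\chi(a-a')^{\ell-|l|}-\chi(a+a')^{\ell-|l|}\}.$$

This vanishes for $a\ne a'$. For $a=a'$ it is nonnegative, and at least $c$ when $|l|\le\ell/2$.

Take $n=\lceil Q^{5/\theta}\rceil$. The sums over $j\le n$ are uncorrelated and have variances at least $cnm$. By Lemma 3.1, their maximum exceeds $c(nm\log Q)^{1/2}$ with probability tending to one. Since $m\asymp\log Q\asymp\log n$ and the error in (3.1) is $o(1/n)$, this proves (a).

(b) For each large power of two $m$, Lemma 3.2 supplies $d\asymp m/\log m$, $Q=2^q$ with $q\asymp m$, a variable $\xi$ and a set $\mathcal U$ of frequencies. It describes the process $\Theta(j)=\sum_kW_k\xi(j-k)$, where $W$ is the tent

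$$W_k=\min(k,2m-k),\qquad0\le k<2m.$$

Choose powers of two with $m_{s+1}\ge Q_s^2$, and set $q_0=0$, $Q_0=1$. Let

$$\varepsilon=b+\sum_s\xi_s/Q_s,$$

where the summands are independent and $b$ is uniform on $\{0,1\}$.

The coefficients are listed stage by stage. Stage $s$ begins with the numbers $2^{-h}$, $5q_{s-1}<h\le2q_s$, each repeated eight times. It continues with the eight tents $(Q_s^{-r}W_k)_{0\le k<2m_s}$, $r=1,\dots,8$. The dyadic entries $2^{-h}$ occur before position $Ch$. The tents of stage $s$ end before position $Cq_s$, and their entries are at most $2^{-q_s/2}$. So the coefficients decay geometrically, with absolute constants.

*Smoothness.* Write $t=2\pi\tau$. By Lemma 3.2(i), the $r$th tent acting on $\xi_s/Q_s$ contributes to $|\Psi_X(t)|$ a factor at most $Q_s^{-40}$ when $Q_s^{r+1}/2\le\tau\le Q_s^{r+2}$. Hence $|\Psi_X(t)|\le\tau^{-4}$ for $Q_s^2/2\le\tau\le Q_s^{10}$.

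For $Q_{s-1}^{10}\le\tau\le Q_s^2/2$, the dyadic coefficients acting on $b$ contribute the eighth power of

$$\prod_{5q_{s-1}<h\le2q_s}|\cos(\pi\tau2^{-h})|=\frac{Q_{s-1}^5|\sin(\pi\tau Q_{s-1}^{-5})|}{Q_s^2\sin(\pi\tau Q_s^{-2})}\le\frac{Q_{s-1}^5}{2\tau}\le\tau^{-1/2}.$$

Thus $|\Psi_X(2\pi\tau)|\le\tau^{-4}$ for all $\tau\ge1$.

*The large deviations of $\hat\Psi_X$.* Take $\tau=uQ^4$ with $u\in\mathcal U$. By Lemma 3.2, $u$ is a multiple of $m^2$, $u\le2^{-d}Q$, $|\xi|\le d$ and $u\xi/Q\in Q^{-2}\mathbb Z$. Put $\varepsilon^-=b+\sum_{s'<s}\xi_{s'}/Q_{s'}$. Then $u\varepsilon^-$ is an integer. Consider the products $\tau\rho_k(\varepsilon^-+\xi/Q)$.

- Before the third tent of the current stage, $\rho_k\in Q^{-2}\mathbb Z$, so the product is an integer.
- An entry $Q^{-3}W_k$ of the third tent gives $uW_k\xi$ modulo one.
- An entry of the fourth tent gives $uW_k\xi/Q=O(md2^{-d})$ modulo one.

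All later coefficients sum to $O(m^2Q^{-5})$, and the later terms of $\varepsilon$ sum to $O(Q^{-5})$. If the third tent starts at position $k_0$, it follows that

$$\tau X(j)\equiv u\Theta(j-k_0)+O(m^32^{-d})\pmod1.\tag{3.2}$$

Let $n$ satisfy $Q^5\le n^\theta$ and $\log n=O(m)$. By Lemmas 3.1 and 3.2(ii), with probability tending to one,

$$\max_{u\in\mathcal U}\sum_{j\le n}\sin(2\pi u\Theta(j-k_0))\ge c(nm^{1/2}d)^{1/2}\ge c\,\frac{n^{1/2}(\log n)^{3/4}}{(\log\log n)^{1/2}}.\tag{3.3}$$

To handle the error in (3.2), truncate $X$ after $C\log n$ terms. This changes $\tau X(j)$ by at most $1/n$. The differences $\sin(2\pi\tau\tilde X(j))-\sin(2\pi u\Theta(j-k_0))$ are $O(\log n)$-dependent and of size $O(m^32^{-d}+1/n)$. Their sum therefore has variance at most $n$. By (2.5), the centred sums are $O((n\log n)^{1/2})$, uniformly over $\mathcal U$, with probability tending to one. This is negligible in (3.3), which proves (b).

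(c) Put $\kappa_0=1$, $\kappa_s=2^{-m_s}$, $t_s=2^{m_s}m_s^{-1/2}$ and $c_s=2^{-s-1}/s$. Let $\rho_0=1$, let $\rho_k=\kappa_s$ for $m_s\le k<2m_s$, and let the other coefficients vanish. Take the innovation density proportional to

$$(2\pi)^{-1/2}e^{-x^2/2}\Big\{1+\sum_{s\ge1}c_s\sum_{r=0}^{s-1}\cos(t_s\kappa_rx)\Big\}.$$

The bracket lies in $[1/2,3/2]$ and the integral lies in $[1,3/2]$. However the $m_s$ are chosen, the density has the stated bounds, $\phi$ is positive, and $\phi(t_s\kappa_r)\ge c_s/3$ for $r<s$. Also $1-\phi(y)\asymp y^2$ for $|y|\le2$, with absolute constants.

Let $s\ge2$, $h=2m_{s-1}$ and $\gamma_s=(c_s/3)^h$. These numbers are fixed before $m=m_s$ is chosen. Write $u=(t_s\rho_k)_{k<2m}$ as $v+w$, where $v$ is supported in $[0,h)$ and $w=m^{-1/2}1_{[m,2m)}$. Then $\Phi(v)\ge\gamma_s$.

The centred variables $\sin(\sum_ku_k\varepsilon(j-k))$ have covariance $\frac12\{\Phi(u-u^l)-\Phi(u+u^l)\}$ at lag $l$. For $h\le|l|<2m$, the supports of $v$ and $v^l$ are disjoint. By (2.8) the covariance is then

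$$\tfrac12\Phi(v)^2\phi(m^{-1/2})^{2\min(|l|,m)}\big\{1-\phi(2m^{-1/2})^{(m-|l|)_+}\big\}+O(hm^{-1/2}).$$

The main term is nonnegative, and at least $c\gamma_s^2$ for $|l|\le m/2$. So a sum of $\nu\ge4m$ consecutive variables has variance at least $\nu(c\gamma_s^2m-Chm^{1/2})$. Choose $m_s\ge m_{s-1}^2$ so large that this is at least $c\gamma_s^2m\nu/2$, that $\gamma_s^2\log m\ge s$, and that $\eta_\nu\le\gamma_s/s$ for all $\nu\ge2^m$.

Put $J=\lceil m\max(1,1/\theta)\rceil$ and $N=\lfloor J/10\rfloor$. The sums over the blocks

$$2^{J+a-1}+2m<j\le2^{J+a},\qquad a=1,\dots,N,$$

are independent. After standardization their summands are at most $2^{-J/2}$, so Lemma 3.1 applies with $n=2^{J+N}$. With probability tending to one, some block sum exceeds $c\gamma_s(2^{J+a}m\log m)^{1/2}$. The omitted coefficients contribute $o(1)$ in mean to $\sum_{j\le n}|t_sX(j)-\sum_ku_k\varepsilon(j-k)|$. Hence one of the two endpoints $\nu$ of that block satisfies

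$$\nu^{1/2}|\hat\Psi_X(t_s)-\Psi_X(t_s)|\ge c\gamma_s(\log\nu\log\log\nu)^{1/2},$$

where $\hat\Psi_X$ is based on $\nu$ observations. Since $t_s\le\nu^\theta$ and $\nu\ge2^m$, the choice of $m_s$ proves (c).

(d) For standard normal $X(j)$, the $Y(j)$ are iid with $|\Psi_Y(t)|\le e^{-t^2/2}$. Consider $\sin(tY(j))$ at the positive multiples $t\le n^\theta$ of $\log n$. The variances tend to $1/2$ and the covariances are $O(\exp(-(\log n)^2/2))$. Apply Lemma 3.1 to the centred sums. ∎

We now supply the two lemmas used in this proof.

**LEMMA 3.1.** *Let $U_a=\sum_{j\le n}\xi_{j,a}$, $a=1,\dots,N$, have variance one. Suppose the vectors $(\xi_{j,a})_a$ are real, centred and $O(\log n)$-dependent, with $|\xi_{j,a}|\le n^{-2/5}$. Suppose also that $N\to\infty$, $\log N=O(\log n)$ and $\max_{a\ne b}|\operatorname{cov}(U_a,U_b)|\log N\to0$. Then*

$$P\big(\max_aU_a\ge\tfrac13(\log N)^{1/2}\big)\to1.$$

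PROOF. We use the second moment method. Put $\lambda^2=\frac12\log N$ and $H=N^{-1}\sum_a\exp(\lambda U_a-\lambda^2/2)$. For $U_a$ and $U_a+U_b$, the right side of (2.4) is uniformly $o(1)$. Hence $EH\to1$ and $EH^2\le(1+o(1))(1+e^{\lambda^2}/N)\to1$. So $P(H\ge1/2)\to1$. On that event $\max_aU_a\ge\lambda/2-\lambda^{-1}\log2$. ∎

**LEMMA 3.2.** *For every large power of two $m$ there exist integers $d\asymp m/\log m$ and $Q=2^q$ with $q\asymp m$, a random variable $\xi$ with values in $[-d,d]\cap(Qm^2)^{-1}\mathbb Z$, and a set $\mathcal U$ of $2^d$ multiples of $m^2$ in $(0,2^{-d}Q]$, with the following properties. For iid copies $\xi(j)$ and $\Theta(j)=\sum_kW_k\xi(j-k)$:*

(i) *$|Ee^{2\pi iu\Theta(0)}|\le Q^{-40}$ for all real $u\in[1/2,Q]$.*

(ii) *For $n\ge m$, the sums $\sum_{j\le n}\sin(2\pi u\Theta(j))$, $u\in\mathcal U$, are centred. Their variances are at least $cnm^{1/2}$, and their mutual covariances are at most $ne^{-cm}$ in modulus.*

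*All constants are absolute.*

PROOF. Put $d=\lfloor c_0m/\log m\rfloor$, with $c_0$ to be chosen, and $D=\lceil20md^{1/2}\rceil$. Let $Q$ be the power of two in $[(6D)^d,2(6D)^d)$. Then $\log Q\sim\frac32c_0m$. Write $\|y\|$ for the Euclidean distance from $y$ to the integer lattice, and set $c_1=10^{-4}$.

We first find $x\in[0,1]^d\cap(Qm^2)^{-1}\mathbb Z^d$ such that

$$\|2ux\|\ge c_1/m\qquad(1/2\le u\le Q).\tag{3.4}$$

The argument is the averaging familiar from the Minkowski–Hlawka theorem. Draw $x$ uniformly from the cube. For $u\ge1/2$, the vector $2ux$ modulo $\mathbb Z^d$ has density at most $2^d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so

$$P(\|2ux\|\le2c_1/m)\le\big(17c_1/(md^{1/2})\big)^d.$$

Summing over $u\in m^{-2}\mathbb Z\cap[1/2,Q]$ gives at most $2m^2(6\cdot21\cdot17c_1)^d<1$. Choose $x$ outside all these events. Rounding $x$ to the required grid, and moving $u$ off its grid, changes $2ux$ by $O(d^{1/2}m^{-2})=o(1/m)$. This gives (3.4).

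Next divide the torus into $D^d$ cubes of side $1/D$. Consider the points $ux$ for multiples $u$ of $m^2$ in $[0,2^{-d}Q]$. Some cube contains at least $3^d/m^2>2^d+1$ of them. Taking differences gives a set $\mathcal U$ as required, with $\|ux\|\le1/(20m)$ on $\mathcal U$.

Let $\xi=\sum_{h\le d}b_hx_h$, where the $b_h$ are independent symmetric signs.

(i) For real $y$ we have $\sum_{k=1}^m\sin^2(\pi ky)\ge cm\min(1,m^2\|y\|^2)$. If $\|y\|\ge1/m$, this follows by summing a geometric series. Otherwise it follows from the terms with $k\le m/2$. Since $|\cos z|\le\exp(-\frac12\sin^2z)$, (3.4) gives

$$|Ee^{2\pi iu\Theta(0)}|\le\prod_{h\le d}\prod_{k\le m}|\cos(2\pi kux_h)|\le\exp\{-cm\min(1,m^2\|2ux\|^2)\}\le e^{-c_2m}.$$

Here $c_2$ does not depend on $c_0$. Take $c_0=c_2/80$.

(ii) The sums are centred by symmetry. For $u,u'\in\mathcal U$, let $y,y'$ be shortest representatives of $ux,u'x$ modulo $\mathbb Z^d$. Extend $W$ by zero. The covariance of the two sines at lag $l$ is $(\Pi_--\Pi_+)/2$, where

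$$\Pi_\pm=\prod_k\prod_h\cos\big(2\pi(W_ky_h\pm W_{k+l}y'_h)\big).$$

All arguments lie in $[-1,1]$, where $e^{-z^2}\le\cos z\le e^{-z^2/2}$. Put $r=\langle W,W^l\rangle/|W|^2\in[0,1]$. Then

$$\sum_k|W_ky\pm W_{k+l}y'|^2=|W|^2\{r|y\pm y'|^2+(1-r)(|y|^2+|y'|^2)\}\ge\tfrac16m^3|y\pm y'|^2.$$

Apply (3.4) to $u+u'$ and to $|u-u'|$. It gives $|y+y'|\ge c_1/(2m)$ always, and $|y-y'|\ge c_1/(2m)$ if $u\ne u'$. Hence $\Pi_+\le e^{-cm}$ always, and $\Pi_-\le e^{-cm}$ if $u\ne u'$.

If $u=u'$, then $|W-W^l|^2\le2ml^2$ and $|y|\le1/(20m)$ give $\Pi_-\ge e^{-l^2/m}$. Summing over $|l|<2m$ proves (ii). ∎

The innovations in Theorem 3.1(b) cannot be absolutely continuous, by Theorem 2.1(d). Absolute continuity does not, however, improve the exponent in a bound that is uniform over a class. Let $\mathcal H(\alpha,\rho,M,\tau)$, with $\alpha\in(0,1]$ and $\tau>2$, consist of the processes (1.1) such that

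- innovations and errors have densities, $E|\varepsilon(1)|^\alpha\le M$ and $|\rho_k|\le M\rho^k$;
- $X(1)$ has a density $g\in C^2$ with $g,|g'|,|g''|\le M$;
- $P(|Y(1)|>a)\le a^{-\tau}$ for all $a>0$.

These are the hypotheses of Theorem 2.2 of Hesse (1995), with their constants held fixed.

**THEOREM 3.2.** *Let $\theta>0$. If $M$ is large enough and $\rho<1$ is close enough to one, then for all large $n$*

$$\frac{c(\log n)^{3/4}}{(n\log\log n)^{1/2}}\le\sup_{\mathcal H(\alpha,\rho,M,\tau)}E\Delta_n\le\frac{C(\log n)^{3/4}}{n^{1/2}}.$$

*The upper bound holds for all values of the constants.*

PROOF. Conditions G and S hold uniformly over the class, and $\Delta_n\le2$. So the upper bound follows from Theorem 2.1(b).

For the lower bound use the process of Theorem 3.1(b), with $m_1$ the largest power of two for which $Q_1^5\le n^\theta$. Then $m_1\asymp\log n$, and (3.2) and (3.3) apply at the first stage. The bounds on the innovations, the coefficients and $\Psi_X$ do not depend on $m_1$.

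Multiply the innovations by an absolute constant so that $|X(j)|\le1/2$. The frequencies used remain below $n^\theta$, because $u\le2^{-d}Q$. Add to each innovation an independent variable uniform on $[0,n^{-\theta-1}]$, and give the errors that same uniform law. This does not increase $|\Psi_X|$, it keeps $|Y(j)|\le1$, and it changes the uniform error by $O(1/n)$. The resulting process lies in the class. ∎

On longer intervals, dependence costs more than a logarithm.

**THEOREM 3.3.** *Let $\omega_n\ge1$. Then $\sup_{|t|\le\omega_n}|\hat\Psi_X(t)-\Psi_X(t)|\to0$ a.s. for every process satisfying* G *if and only if $\log\omega_n=o(n^{1/2})$. If this condition fails, there is such a process with bounded innovations for which the upper limit is at least $1/2$ a.s.*

PROOF. Suppose $\log\omega_n=o(n^{1/2})$. Repeat the reduction leading to (2.2), with $m=\lceil C\log(n\omega_n)\rceil=o(n^{1/2})$ and a grid of at most $e^{Cm}$ points. Apply Hoeffding's inequality to each residue class of $j$ modulo $m$. The probability of a deviation larger than $\epsilon$ somewhere on the grid is at most $4m\exp(Cm-c\epsilon^2n/m)$, which is summable.

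Conversely, suppose $\log\omega_n\ge c'n^{1/2}$ along a sequence $n_s$. Put $m_s=\lfloor c'n_s^{1/2}/5\rfloor$, so that $Q_s^5=2^{5m_s}\le\omega_{n_s}$. Thin the sequence so that $m_{s+1}\ge m_s^2$. Use the process of Theorem 3.1(a), with $B$ so large that $100^{2n/\ell}<Q$ for $n=n_s$. This is possible because $n_s=O(m_s^2)$.

With probability tending to one, at most $2n/\ell$ of the variables $\zeta$ entering $\Theta(1),\dots,\Theta(n)$ are nonzero. By Dirichlet's pigeonhole argument there is then an integer $1\le a<Q$ with $\|a\zeta/Q\|\le1/100$ for all of them. Each enters at most $\ell$ of the $\Theta(j)$. At $t=2\pi aQ^3\le\omega_n$, relation (3.1) therefore gives

$$|\hat\Psi_X(t)-1|\le4\pi/100+o(1),\qquad\Psi_X(t)=(1-1/\ell)^\ell+o(1).$$

Finally, $1-e^{-1}-4\pi/100>1/2$. ∎

*Remark 2.* We have not closed the gap of $(\log\log n)^{1/2}$ between Theorems 2.1(b) and 3.1(b), which reappears in Theorem 3.2. The power of $\log n$ is exact in both places. The lower bounds concern the full class of geometrically bounded coefficients, and we do not claim them for ARMA processes.
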